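\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\fact}[1]{\medskip\noindent\textit{Fact #1:}}

\title{On the Role of the Lyapunov Constraint in\\ Control Barrier Function Based Quadratic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The modified quadratic program of Tan and Dimarogonas is a safety filter with one more constraint: a relaxed Lyapunov inequality, which the nominal controller already satisfies. We ask what this constraint does to the global closed-loop behavior, and show that the answer depends on the rank of the input matrix. With rank one it has no effect. With full actuation and a sufficiently large slack weight, it makes every trajectory in a given compact, noncritical safe sublevel set converge to an equilibrium point. This holds for any drift and in any dimension, provided that the active barrier gradients are independent and the constrained critical points of the Lyapunov function are nondegenerate. For one barrier function, the origin then attracts almost every point of that set if and only if the Lyapunov function has no other constrained local minimum there. With intermediate rank the constraint can destroy global stability. For every controllable linear plant with $2\le m<n$ independent inputs and almost every safe half-space, we construct a nominal controller and a Lyapunov function for which the safety filter is globally stabilizing, while the modified program has exponentially diverging trajectories for every positive slack weight. Explicit examples accompany the results.

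\medskip\noindent\textit{Key words:} Control barrier functions; Lyapunov method; Global convergence; Zero dynamics
\end{abstract}

\section{Introduction}

Many control tasks require a system to reach a target without leaving a prescribed safety set. Control barrier functions (CBFs) express the safety requirement as an affine inequality on the input, which a quadratic program (QP) can enforce online \cite{xu,ames}. Two such programs are in common use. The safety filter changes a stabilizing nominal input as little as possible. The CLF-CBF-QP instead encodes stabilization by a control Lyapunov function (CLF), whose inequality is relaxed by a slack variable with weight $p$. Both can create undesired equilibria \cite{rat,mcdc}.

Tan and Dimarogonas \cite{tan} combined the two programs. They showed that the combination has a locally asymptotically stable origin and no other interior equilibrium point, and noted that limit cycles and other attractors are not excluded. However, the safety filter has these two properties as well. They therefore do not explain what is gained or lost by keeping a CLF constraint that the nominal controller already satisfies.

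Later work has described the equilibria in detail, including their Jacobians and the case of several CBFs \cite{ra,rca}. Less is known about global behavior. The region of attraction estimates in \cite{tan} and, for a related penalty controller, in \cite{mc} are sublevel sets on which the CLF and CBF inequalities are compatible. Such sets cannot contain a nonzero Karush--Kuhn--Tucker (KKT) point of the CLF on the safety set, and there is one behind every bounded smooth obstacle. Global convergence is known for safe gradient flows \cite{ac}, where the filtered vector field is a gradient. For general safety filters, \cite{mcdc} excludes limit cycles in the plane when the barrier gain is large, and exhibits one for a fully actuated linear system in dimension three. Minimum phase conditions for CBFs are studied in \cite{choi}. For linear plants and an affine CBF, \cite{mma,kiss} relate stability and divergence of the filter to the zeros of the barrier output, without a CLF constraint.

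In this paper we compare the program of \cite{tan} with the safety filter that has the same nominal controller. They coincide when the input matrix has rank one (Proposition~\ref{prop:same}). For fully actuated systems we prove a dissipation inequality and use it to construct a strict Lyapunov function for large $p$, under independence and nondegeneracy conditions. On a compact noncritical sublevel set, which may contain KKT points, all trajectories then converge, and the number and stability type of the equilibria depend only on the CLF and the safety set (Theorem~\ref{thm:full}). Neither compatibility nor a large barrier gain is required. To our knowledge, no such convergence result was available for this program with a general drift. For underactuated linear systems with an affine CBF, we identify a zero dynamics that depends on the CLF and can cause divergence for every $p>0$ (Theorem~\ref{thm:zeros}). Finally, for every controllable plant of intermediate rank and almost every half-space, we show that this divergence occurs for some design whose safety filter is globally stabilizing (Theorem~\ref{thm:every}).

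\section{Preliminary}

\textit{Notation}: We write $L_fV=\nabla V^\top f$, $L_gV=\nabla V^\top g$ and $s_+=\max\{s,0\}$. The Euclidean norm is $|\cdot|$. A continuous, strictly increasing function that vanishes at $0$ is of class $\mathcal K$ if it is defined on $[0,\infty)$, and of extended class $\mathcal K$ if it is defined on $\R$. ``Almost every'' refers to Lebesgue measure.

Consider the system and safety set
\begin{equation}\label{eq:sys}
\dot x=f(x)+g(x)u,\qquad \C=\{x\in\R^n: h_i(x)\ge0,\ i=1,\dots,N\},
\end{equation}
with $u\in\R^m$. Given a nominal controller $u_{nom}$, let $\bar f=f+gu_{nom}$. The maps $f,g,u_{nom}$ are locally Lipschitz, and $C^1$ away from the origin. The functions $V,h_1,\dots,h_N$ are smooth and $V$ is positive definite. We fix a $C^1$ class $\mathcal K$ function $\gamma$ and a $C^1$ extended class $\mathcal K$ function $\alpha$ with $\alpha'(0)>0$. The following assumption is in force throughout.

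\begin{assumption}\label{as:nom}
$L_{\bar f}V\le-\gamma(V)$ on $\R^n$, and $h_i(0)>0$ for all $i$.
\end{assumption}

It implies that $\bar f(0)=0$ and that $\nabla V(x)\ne0$ for $x\neq0$.

\begin{definition}[KKT point]
For $x\in\C$ let $I(x)=\{i:h_i(x)=0\}$. We call $x$ a KKT point of a function $W$ if $\nabla W(x)=\sum_{i\in I(x)}\kappa_i\nabla h_i(x)$ with all $\kappa_i\ge0$. It is nondegenerate if all these $\kappa_i$ are positive and the quadratic form $\nabla^2W-\sum_{i\in I(x)}\kappa_i\nabla^2h_i$ is nonsingular on $\{v:\nabla h_i(x)^\top v=0,\ i\in I(x)\}$. Its index is the number of negative eigenvalues of this restricted form.
\end{definition}

When the gradients $\nabla h_i(x)$, $i\in I(x)$, are independent, a nondegenerate KKT point is a local minimizer of $W$ on $\C$ exactly when its index is zero.

\subsection{Quadratic program formulation}

The controller of \cite{tan}, written for $N$ barrier functions, is $u=u_{nom}+w$, where $p>0$ and $w$ solves
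\begin{align}
\min_{(w,\delta)\in\R^{m+1}}\ &\tfrac12|w|^2+\tfrac12p\delta^2\label{eq:qp}\\
\text{s.t.}\quad&L_{\bar f}V+L_gVw+\gamma(V)\le\delta,\tag{CLF}\\
&L_{\bar f}h_i+L_gh_iw+\alpha(h_i)\ge0,\quad i=1,\dots,N.\tag{CBF}
\end{align}
We denote the closed-loop vector field by $f_p$. Deleting (CLF) gives the safety filter, whose closed-loop vector field is denoted by $f_0$.

Write $v=\bar f+gw$, $\dot V=\nabla V^\top v$ and $\dot h_i=\nabla h_i^\top v$. The program is convex with affine constraints, so $w$ is optimal if and only if there are multipliers $\lambda,\mu_i$ with
\begin{equation}\label{eq:kkt}
\begin{gathered}
w=-\lambda L_gV^\top+\sum_i\mu_iL_gh_i^\top,\qquad \lambda=p\big(\dot V+\gamma(V)\big)_+,\\
\mu_i\ge0,\qquad \dot h_i+\alpha(h_i)\ge0,\qquad \mu_i\big(\dot h_i+\alpha(h_i)\big)=0 .
\end{gathered}
\end{equation}

In the settings of Sections~\ref{sec:full} and~\ref{sec:under} the program is strictly feasible near $\C$, so $f_p$ is continuous there \cite{mac}. Solutions exist, and every solution starting in $\C$ stays in $\C$ because $\dot h_i\ge-\alpha(h_i)$. If $N=1$, then in both settings $L_gh\ne0$ wherever (CBF) is active. The active constraint gradients are then independent, and $f_p$ is locally Lipschitz; see \cite{hager} and \cite[Proposition~4]{tan}. For $N>1$ we assume Lipschitz continuity only where this is stated.

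\begin{proposition}\label{prop:same}
\begin{enumerate}
\item There is a closed ball $\mathcal B_0\subset\operatorname{Int}(\C)$ centered at the origin on which $f_p=\bar f$ for all $p\ge0$.
\item If $\operatorname{rank}g(x)\le1$ and \textup{(CBF)} is feasible at $x$, then $f_p(x)=f_0(x)$ for all $p>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Near the origin $L_{\bar f}h_i+\alpha(h_i)>0$, so $(w,\delta)=(0,0)$ is feasible and hence optimal. For the second claim, eliminate $\delta$. The cost becomes
\[
\tfrac12|w|^2+\tfrac12p\big(L_{\bar f}V+\gamma(V)+L_gVw\big)_+^2 ,
\]
which is strictly convex and vanishes at $w=0$. The optimal $w$ lies in the range of $g^\top$, which is at most a line, and (CBF) cuts out a closed interval of it. The minimizer is the point of this interval nearest to $0$, whatever $p$ is.
\end{proof}

\section{Closed-loop behavior of fully actuated systems}\label{sec:full}

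In this section we also assume the following.

\begin{assumption}\label{as:full}
At every $x\in\C$, $\operatorname{rank}g(x)=n$ and the gradients $\nabla h_i(x)$, $i\in I(x)$, are linearly independent.
\end{assumption}

A small velocity $v$ with $\nabla h_i^\top v>0$ for $i\in I(x)$ satisfies (CBF) strictly, which gives the strict feasibility used above. Define
\[
G=gg^\top,\qquad \omega=G^{-1}\bar f,\qquad \Gamma(s)=\int_0^s\gamma(\sigma)\,d\sigma .
\]
The function $\Gamma(V)$ was used in \cite{ra} to describe the equilibria. By \eqref{eq:kkt}, the velocity $v=f_p(x)$ satisfies
\begin{equation}\label{eq:stat}
G^{-1}v=\omega-\lambda\nabla V+\sum_i\mu_i\nabla h_i .
\end{equation}

\subsection{A dissipation inequality}

The next lemma adapts the descent argument for safe gradient flows \cite{ac} to a program with drift and slack.

\begin{lemma}\label{lem:diss}
Let $x\in\C$, $v=f_p(x)$, let $\lambda,\mu_i$ be any multipliers in \eqref{eq:kkt}, and put
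\begin{equation}\label{eq:D}
D=v^\top G^{-1}v+\frac1p\big(\lambda-p\gamma(V)\big)^2+\sum_i\mu_i\alpha(h_i).
\end{equation}
For every $C^1$ function $U$, the function $W=p\Gamma(V)+U$ satisfies
\begin{equation}\label{eq:diss}
\dot W\le-D+(\omega+\nabla U)^\top v .
\end{equation}
\end{lemma}

\begin{proof}
Multiplying \eqref{eq:stat} by $v^\top$ and using $\mu_i\dot h_i=-\mu_i\alpha(h_i)$ gives
\[
\lambda\dot V=\omega^\top v-v^\top G^{-1}v-\sum_i\mu_i\alpha(h_i).
\]
It remains to show that $p\gamma(V)\dot V\le\lambda\dot V-(\lambda-p\gamma(V))^2/p$. If $\lambda>0$, then $\lambda-p\gamma(V)=p\dot V$ and equality holds. If $\lambda=0$, the inequality follows from $\dot V\le-\gamma(V)$.
\end{proof}

All three terms of $D$ are nonnegative on $\C$. If the nominal dynamics is a gradient, the last term of \eqref{eq:diss} can be cancelled.

\begin{proposition}\label{prop:grad}
Suppose $\bar f=-G\nabla U$ on $\C$. For every $p>0$, each bounded solution in $\C$ approaches the set of equilibrium points, and this set consists of the KKT points of $W=p\Gamma(V)+U$.
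\end{proposition}

\begin{proof}
Lemma~\ref{lem:diss} gives $\dot W\le-f_p^\top G^{-1}f_p$, so $f_p(x(t))\to0$ by Barbalat's lemma \cite{khalil}. Conditions \eqref{eq:kkt} hold with $v=0$ exactly when $\lambda=p\gamma(V)$, $\nabla W=\sum_i\mu_i\nabla h_i$, $\mu_i\ge0$ and $\mu_ih_i=0$.
\end{proof}

\subsection{Convergence for a large QP parameter}

For a general drift we can cancel $\omega$ only at the equilibrium points. This suffices for large $p$, because away from the origin $D$ is at least of order $p$ times the squared distance to these points. Let $\C_a=\{x\in\C:V(x)\le a\}$.

\begin{theorem}\label{thm:full}
Let Assumptions~\ref{as:nom} and~\ref{as:full} hold, and let $a>0$ be such that $\C_a$ is compact. Suppose that the nonzero KKT points of $V$ in $\C_a$ are $\bar x_1,\dots,\bar x_\ell$ $(\ell\ge0)$, that they are nondegenerate, and that $V(\bar x_j)<a$. Then there is $p^\star$ such that for all $p\ge p^\star$:
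\begin{enumerate}
\item $\C_a$ is forward invariant, and its equilibrium points are the origin and $\ell$ boundary points $\bar x_j^{\,p}=\bar x_j+O(1/p)$;
\item there is a smooth function whose derivative along $f_p$ is negative at every other point of $\C_a$, and every solution in $\C_a$ converges to an equilibrium point;
\item $\bar x_j^{\,p}$ is hyperbolic, and its number of unstable eigenvalues is the index of $\bar x_j$;
\item if $f_p$ is locally Lipschitz, in particular if $N=1$, then the origin attracts almost every point of $\C_a$ if and only if no $\bar x_j$ is a local minimizer of $V$ on $\C$.
\end{enumerate}
\end{theorem}

\begin{proof}
Shrink $\mathcal B_0$ so that $V<a$ on it, and let $X=\C_a\setminus\operatorname{Int}(\mathcal B_0)$. Put $\epsilon=1/p\le1$ and
\[
\Phi_\epsilon(x,\nu)=\gamma(V)\nabla V-\epsilon\,\omega-\sum_i\nu_i\nabla h_i,\qquad \nu\in\R^N .
\]
The positive constants $C,k_1,k_2$ below do not depend on $p$. We first show three facts.

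\fact{1} Fix $j$, let $I=I(\bar x_j)$, and let $\kappa$ be the vector of multipliers of $\bar x_j$. Define
\[
\Psi_\epsilon(x,\nu_I)=\big(\Phi_\epsilon(x,(\nu_I,0)),\,h_I(x)\big).
\]
For small $\epsilon\geq0$, $\Psi_\epsilon$ has a zero $(\bar x_j(\epsilon),\bar\nu_j(\epsilon))$ within $O(\epsilon)$ of $(\bar x_j,\gamma(V(\bar x_j))\kappa)$. On a neighborhood of the latter point that does not depend on $\epsilon$,
\begin{equation}\label{eq:local}
|x-\bar x_j(\epsilon)|\le C|\Psi_\epsilon(x,\nu_I)| .
\end{equation}

Indeed, $\Psi_0$ vanishes at that point, and its Jacobian there is
\[
\begin{bmatrix}\mathcal H_j&-\nabla h_I\\ \nabla h_I^\top&0\end{bmatrix},\qquad
\mathcal H_j=\gamma(V)\Big(\nabla^2V-\sum_{i\in I}\kappa_i\nabla^2h_i\Big)+\gamma'(V)\nabla V\nabla V^\top .
\]
Since $\nabla V$ is orthogonal to $\ker\nabla h_I^\top$, the form $\mathcal H_j$ is nonsingular on this subspace, with the same index as $\bar x_j$. As $\nabla h_I$ has full column rank, the Jacobian is invertible, and the implicit function theorem gives the zero. On a small ball the Jacobians of $\Psi_\epsilon$ are uniformly close to this invertible matrix, which gives \eqref{eq:local}.

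For small $\epsilon>0$ the point $\bar x_j^{\,p}:=\bar x_j(\epsilon)$ lies in $\C_a$, has active set $I$, and $\bar\nu_j(\epsilon)>0$. Conditions \eqref{eq:kkt} hold there with $v=0$, $\lambda=p\gamma(V)$ and $\mu=p(\bar\nu_j(\epsilon),0)$. Hence it is an equilibrium point. Let $d_\epsilon(x)$ be the minimum of $1$ and the distances $|x-\bar x_j(\epsilon)|$.

\fact{2} For all small $\epsilon\ge 0$, all $x\in X$ and all $\nu\ge0$,
\begin{equation}\label{eq:error}
d_\epsilon(x)^2\le C\Big(|\Phi_\epsilon(x,\nu)|^2+\sum_i\nu_i\alpha(h_i(x))\Big).
\end{equation}

Suppose not. Then there are $\epsilon_k\to0$, $x^k\in X$ and $\nu^k\ge0$ for which the expression in parentheses, denoted by $R_k$, satisfies $R_k<d_{\epsilon_k}(x^k)^2/k\le1/k$. Passing to a subsequence, $x^k\to\hat x\in X$. Let $I=I(\hat x)$. For $i\notin I$ we have $\nu_i^k=O(R_k)$. Since $\Phi_{\epsilon_k}(x^k,\nu^k)\to0$ and the active gradients at $\hat x$ are independent, $\nu_I^k$ converges to some $\hat\nu\ge0$ with $\gamma(V)\nabla V=\sum_{i\in I}\hat\nu_i\nabla h_i$ at $\hat x$. Thus $\hat x=\bar x_j$ for some $j$, and $\hat\nu=\gamma(V(\bar x_j))\kappa>0$.

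For $i\in I$ it follows that $\alpha(h_i(x^k))=O(R_k)$, and so $h_i(x^k)=O(R_k)$ because $\alpha'(0)>0$. Therefore $|\Psi_{\epsilon_k}(x^k,\nu_I^k)|=O(\sqrt{R_k})$. By \eqref{eq:local}, $d_{\epsilon_k}(x^k)^2=O(R_k)$, which contradicts $kR_k<d_{\epsilon_k}(x^k)^2$.

\fact{3} For large $p$, $D\ge k_1p\,d_\epsilon^2$ on $X$.

Take $\nu=\mu/p$. By \eqref{eq:stat},
\[
p\,\Phi_\epsilon(x,\nu)=-G^{-1}v-(\lambda-p\gamma(V))\nabla V .
\]
By \eqref{eq:D} and compactness, $p^2|\Phi_\epsilon|^2\le C(D+pD)$. Also $\sum_i\nu_i\alpha(h_i)\le D/p$. The claim follows from \eqref{eq:error}.

\medskip\noindent\textit{Properties 1 and 2.}
On $\C\cap\{V=a\}$, $d_\epsilon$ has a positive lower bound that is uniform for small $\epsilon$. Lemma~\ref{lem:diss} with $U=0$ gives $p\gamma(V)\dot V\le-D+C\sqrt D$. By Fact~3 this is negative on that set for large $p$. Hence $\C_a$ is forward invariant.

Fix smooth cutoff functions $\chi_j$, equal to $1$ near $\bar x_j$, whose supports are disjoint from each other and from $\mathcal B_0$. Define
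\[
W_p=p\Gamma(V)+U_\epsilon,\qquad U_\epsilon(x)=-\sum_j\chi_j(x)\,\omega(\bar x_j(\epsilon))^\top x .
\]
On a fixed neighborhood of $\bar x_j$ we have $\omega+\nabla U_\epsilon=\omega(x)-\omega(\bar x_j(\epsilon))$. On the rest of $X$ this vector is uniformly bounded and $d_\epsilon$ is uniformly positive. So $|\omega+\nabla U_\epsilon|\le Cd_\epsilon$ on $X$, and
\[
(\omega+\nabla U_\epsilon)^\top v\le k_2\,d_\epsilon\sqrt D\le\frac{k_2}{\sqrt{k_1p}}\,D .
\]
For $p\ge4k_2^2/k_1$, Lemma~\ref{lem:diss} gives $\dot W_p\le-D/2$ on $X$. On $\mathcal B_0$ we have $\dot W_p=p\gamma(V)L_{\bar f}V\le-p\gamma(V)^2$. Hence, on $\C_a$,
\[
\dot W_p\le-\psi,\qquad \psi=p\min\{\gamma(V)^2,\ \tfrac12k_1d_\epsilon^2\}.
\]
The function $\psi$ is continuous and vanishes only at the origin and the points $\bar x_j^{\,p}$. So there are no other equilibria. Barbalat's lemma gives $\psi(x(t))\to0$ along every solution. The limit set is connected and finite, hence a single point.

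\medskip\noindent\textit{Property 3.}
At $\bar x_j^{\,p}$ the active constraints of \eqref{eq:qp} are (CLF) and those in $I=I(\bar x_j)$. Their gradients in $(w,\delta)$ are independent and their multipliers are positive. The same constraints are therefore active nearby, and $f_p$ and $\mu$ are $C^1$ there. They satisfy
\begin{equation}\label{eq:near}
\nabla h_i^\top f_p=-\alpha(h_i)\quad(i\in I),\qquad
(G^{-1}+p\nabla V\nabla V^\top)f_p=-p\,\Phi_\epsilon(x,\mu/p).
\end{equation}
Let $J$ be the Jacobian of $f_p$ at $\bar x_j^{\,p}$. The first identity gives $\nabla h_I^\top J=-\alpha'(0)\nabla h_I^\top$, as in \cite{rca}. Thus $J$ preserves $T_p=\ker\nabla h_I(\bar x_j^{\,p})^\top$ and acts as $-\alpha'(0)$ on the quotient.

Choose basis matrices $S_p$ of $T_p$ that converge to a basis matrix $S$ of $\ker\nabla h_I(\bar x_j)^\top$, and write $JS_p=S_pJ_T$. Differentiate the second identity in \eqref{eq:near} and multiply by $S_p^\top$, which removes the derivatives of $\mu$. We obtain
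\[
S_p^\top(G^{-1}+p\nabla V\nabla V^\top)S_p\,J_T=-p\,S_p^\top(\partial_x\Phi_\epsilon)S_p .
\]
Since $\Phi_\epsilon=0$ at the equilibrium point, $\gamma(V)S_p^\top\nabla V=\epsilon S_p^\top\omega$, so $p|S_p^\top\nabla V|^2\to0$. Consequently
\[
J_T/p\ \longrightarrow\ -(S^\top G^{-1}S)^{-1}S^\top\mathcal H_jS .
\]
The limit has real nonzero eigenvalues, and by the law of inertia the number of positive ones is the index of $\bar x_j$.

\medskip\noindent\textit{Property 4.}
If $\bar x_j$ has index zero, then $\bar x_j^{\,p}$ is asymptotically stable and attracts a subset of $\C_a$ of positive measure. Otherwise its local stable manifold has dimension less than $n$, and every solution converging to $\bar x_j^{\,p}$ lies in that manifold at some integer time $k$. By Gr\"onwall's inequality, the time-$k$ map on $\C_a$ has a Lipschitz inverse on its image. The set attracted by $\bar x_j^{\,p}$ is therefore a countable union of null sets. Property~2 completes the proof.
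\end{proof}

\begin{corollary}\label{cor:sphere}
Let $n\ge2$ and $V=\frac12|x|^2$. Let $\C=\{h\ge0\}$ be a closed ball from which finitely many open balls, with disjoint closures in its interior, have been removed. Under Assumptions~\ref{as:nom} and~\ref{as:full}, the origin attracts almost every point of $\C$ for all sufficiently large $p$.
\end{corollary}

\begin{proof}
On the outer sphere $\nabla V$ points out of $\C$, so there is no KKT point. On each obstacle the only KKT point is the point farthest from the origin. It is a nondegenerate maximum of $V$ on that sphere and has index $n-1$. Apply Theorem~\ref{thm:full} with $a>\max_\C V$.
\end{proof}

These sets are the sphere worlds of \cite{kr}, where almost global navigation is obtained by tuning a specially constructed potential. In Corollary~\ref{cor:sphere} only $p$ is tuned.

\begin{example}\label{ex:cycle}
We take a member of the family in \cite[Example~4.6]{mcdc}, for which the safety filter has a periodic orbit:
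\[
\bar f=(-x_1,\ -12x_2+x_3,\ -x_2-12x_3),\qquad g=I_3,\qquad h=\tfrac12\big(|x-(2,0,0)|^2-1\big).
\]
Let $V=\frac12|x|^2$ and $\gamma(s)=s$. We have $\bar f=-\nabla U+r$, where $U=\frac12x_1^2+6(x_2^2+x_3^2)$ and $r=(0,x_3,-x_2)$. The field $r$ is orthogonal to $\nabla U$, $\nabla V$ and $\nabla h$. It therefore affects neither the program nor the derivative of the proper function $W=U+pV^2/2$. As in Proposition~\ref{prop:grad}, every solution in $\C$ approaches the KKT points of $W$. On $\partial\C$ we have $V=2x_1-\frac32$, and these points solve
\[
(1+pV)x_1=\mu(x_1-2),\qquad (12+pV-\mu)x_i=0\quad(i=2,3),\qquad \mu\ge0 .
\]
So the KKT set consists of the origin, the point $(3,0,0)$ and, exactly when $p<1$, the circle
\[
\partial\C\cap\{x_1=(24-3p)/(11-4p)\}.
\]
On this circle $f_p=r$, so it is a periodic orbit. At $(3,0,0)$ the multipliers are $\lambda=9p/2$ and $\mu=3+3\lambda$, and the eigenvalues are $-\alpha'(0)$ and $9(p-1)\pm\mathrm i$. Thus for $0\le p<1$ there are a periodic orbit and an asymptotically stable undesired equilibrium point. For $p>1$ there is no periodic orbit and the origin attracts almost every point of $\C$.
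\end{example}

\begin{remark}
Nondegeneracy cannot be omitted from Theorem~\ref{thm:full}. If we take $V=U$ in Example~\ref{ex:cycle}, the circle $\partial\C\cap\{x_1=24/11\}$ consists of KKT points of $V$ and is a periodic orbit for every $p$. The nominal controller introduced in \cite{tan} cannot be omitted either. For $\dot x=(x_1+x_2,\,x_2-x_1)+u$ with $u_{nom}=0$, $V=\frac12|x|^2$ and $\gamma(s)=s$, conditions \eqref{eq:kkt} hold with $\lambda=1$ and $\mu=0$ on the circle $|x|^2=2/p$ for all large $p$. This circle is a periodic orbit.
\end{remark}

\section{Closed-loop behavior of underactuated linear systems}\label{sec:under}

We now replace Assumption~\ref{as:full} by the following setting:
\begin{equation}\label{eq:lin}
\dot x=Ax+Bu,\quad u_{nom}=Kx,\quad V=\tfrac12x^\top Px,\quad\gamma(s)=\gamma_0s,\quad h=1-c^\top x,
\end{equation}
where $\operatorname{rank}B=m$, $2\le m<n$ and $B^\top c\ne0$.

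\subsection{The zero dynamics induced by the CLF}

An orthogonal change of inputs preserves \eqref{eq:qp}. So we may assume $B=[\,b\ \ B_2\,]$ with $\beta:=c^\top b>0$ and $c^\top B_2=0$. Let $y=c^\top x$, and complete it by linear coordinates $\xi\in\R^{n-1}$ that vanish at $b$. With $u_1\in\R$ and $u_2\in\R^{m-1}$, the plant reads
\begin{equation}\label{eq:normal}
\dot\xi=A_{11}\xi+a_{12}y+Eu_2,\qquad \dot y=a_{21}^\top\xi+a_{22}y+\beta u_1,
\end{equation}
and (CBF) reads $\dot y\le\alpha(1-y)$. Since $E$ has full column rank, we can choose $\xi=(z,\sigma)\in\R^{n-m}\times\R^{m-1}$ so that $Eu_2=(0,u_2)$. Then
\[
\dot z=Fz+H\sigma+a_zy
\]
for some $F,H,a_z$. Write $\eta=\nabla_\sigma V$ and $V_y=\partial V/\partial y$. On the subspace $\mathcal Z=\{y=0,\ \eta=0\}$ we have $\sigma=\Lambda z$, where $\Lambda z$ is the minimizer of $V(z,\cdot,0)$. We call
\begin{equation}\label{eq:zero}
\dot z=Zz,\qquad Z=F+H\Lambda,
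\end{equation}
the \emph{induced zero dynamics}. It depends on $A,B,c,P$, but not on $K,p,\alpha,\gamma_0$.

High-gain feedback is known to bring out the zeros of the output that is fed back \cite{yku}, and \cite[Proposition~8]{mma} shows that a safety filter diverges along a real unstable zero direction of its barrier output. In \eqref{eq:qp}, the CLF constraint feeds back the additional output $\eta$. Near an unstable real direction of \eqref{eq:zero} and far from the origin, it does so with high gain, however small $p$ is.

\begin{theorem}\label{thm:zeros}
Consider \eqref{eq:lin} under Assumption~\ref{as:nom}.
\begin{enumerate}
\item Suppose that $Z$ has a simple real eigenvalue $\zeta>0$ and that its other eigenvalues have real part less than $\zeta$. Then for every $p>0$ there is a nonempty open subset of $\C$ from which the solutions of $\dot x=f_p(x)$ grow at least as fast as $e^{\zeta t/2}$.
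\item Suppose that the derivative of $V|_{\mathcal Z}$ along \eqref{eq:zero} is negative definite. Then there is $\tau>0$ with the following property. If $\alpha(s)\ge\tau s$ for $s\ge0$, all solutions in $\C$ are bounded for every $p>0$, and converge exponentially to the origin for all sufficiently large $p$.
\end{enumerate}
If $m=n-1$, then $Z$ is a scalar and the two hypotheses are $Z>0$ and $Z<0$, respectively.
\end{theorem}

\begin{proof}
Let $\rho(x)=\nabla_\xi V^\top\bar f_\xi(x)$, where $\bar f_\xi$ is the $\xi$-component of $\bar f$. This is a quadratic form, and for any $w=(w_1,w_2)$,
\begin{equation}\label{eq:Vdot}
\dot V=\rho+\eta^\top w_2+V_y\dot y .
\end{equation}
We use two facts.

\fact{1} On $\{\eta=0,\ V_y=0\}$, $\rho$ is negative definite, because it equals $L_{\bar f}V$ there.

\fact{2} On $\mathcal Z$, $\rho=\nabla_zV^\top Zz$ is the derivative of $V|_{\mathcal Z}$ along \eqref{eq:zero}, because $\nabla_\sigma V=0$ there.

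\medskip\noindent\textit{Property 1.}
Let $x^\circ\in\mathcal Z$ correspond to an eigenvector of $Z$ for $\zeta$. By Fact~2, $\rho(x^\circ)=2\zeta V(x^\circ)>0$. By Fact~1, $V_y(x^\circ)\ne0$, and we choose the sign of $x^\circ$ so that $V_y(x^\circ)<0$. Choose linear coordinates $z=(s,q)$ in which $x^\circ$ has $(s,q)=(1,0)$, $Z=\operatorname{diag}(\zeta,Z')$, and $q^\top Z'q\le\zeta'|q|^2$ for some $\zeta'<\zeta$. The variable $q$ is absent if $m=n-1$. Then $(s,q,\eta,y)$ are linear coordinates on $\R^n$, and $\dot z=Zz+O(|\eta|+|y|)$.

For $0<\theta<1$ let $R=\theta^{-2}\max\{1,p^{-1/2}\}$ and
\[
\mathcal R=\{s\ge R,\ \ |q|\le\theta s,\ \ |\eta|\le\theta^2s,\ \ 0\le y\le1\}\subset\C .
\]
In what follows $\theta$ is small, and the constants $k_i>0$ and those in $O(\cdot)$ are independent of $\theta$ and $p$. On $\mathcal R$ we have $1\le\theta^2s$, $1/p\le\theta^4s^2$ and $x=s(x^\circ+O(\theta))$.

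We claim that both constraints are active on $\mathcal R$. Define $w_1$ by $\dot y=\alpha(1-y)$, so that $w_1=O(s)$, and put
\[
\lambda=\frac{\rho+V_y\alpha(1-y)+\gamma(V)}{1/p+|\eta|^2},\qquad w_2=-\lambda\eta,\qquad \mu=-\lambda V_y-w_1/\beta .
\]
The numerator of $\lambda$ is at least $(\rho(x^\circ)-O(\theta))s^2$ and the denominator is at most $2\theta^4s^2$. Hence $\lambda\ge k_1\theta^{-4}$. Since $-V_y\ge k_2s$, we also get $\mu>0$. By \eqref{eq:Vdot}, $\dot V+\gamma(V)=\lambda/p$. As $L_gV=(\beta V_y,\eta^\top)$ and $L_gh=(-\beta,0)$, all of \eqref{eq:kkt} holds, which proves the claim.

On $\mathcal R$ the closed loop therefore satisfies
\[
\dot s=\zeta s+O(\theta^2s),\qquad \dot q=Z'q+O(\theta^2s),\qquad \dot\eta=-\lambda\,(\nabla_\sigma^2V)\,\eta+O(s),
\]
where $\nabla^2_\sigma V$ is constant and positive definite. In particular $\zeta s/2\le\dot s\le2\zeta s$. Where $|q|=\theta s$,
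\[
\tfrac{d}{dt}(|q|-\theta s)\le(\zeta'-\zeta)\theta s+O(\theta^2s)<0 .
\]
Where $|\eta|=\theta^2s$,
\[
\tfrac{d}{dt}(|\eta|-\theta^2s)\le-k_3\theta^{-2}s+O(s)<0 .
\]
Finally, $\dot y>0$ where $y=0$, and $y\le1$ is preserved by (CBF). Thus $\mathcal R$ is forward invariant. It has nonempty interior, and its solutions exist for all $t\geq0$ and satisfy $s(t)\ge Re^{\zeta t/2}$.

\medskip\noindent\textit{Property 2.}
We use the following case of the strict projection lemma \cite[Lemma~3.1]{ga}: if a quadratic form $\rho$ is negative definite on the kernel of each of two linear functionals $l_1,l_2$, then $\rho-\tau l_1l_2$ is negative definite for some $\tau\in\R$. By Facts~1 and~2, there is thus a $\tau$ for which $\rho-\tau yV_y$ is negative definite on $\{\eta=0\}$. At the point with $y=1$ and $\nabla_\xi V=0$ we have $\eta=0$, $\rho=0$ and $V_y=2V>0$. Hence $\tau>0$. By compactness of the unit sphere there are $\kappa,k>0$ with
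\[
\rho-\tau yV_y-\kappa|\eta|^2\le-k|x|^2\quad\text{on }\R^n .
\]
Define a linear feedback $w^\sharp$ by $w_2^\sharp=-\kappa\eta$ and $\dot y=-\tau y$. It satisfies (CBF) on $\C$, because $-\tau y\le\tau(1-y)\le\alpha(1-y)$. By \eqref{eq:Vdot} it satisfies (CLF) with $\delta^\sharp=(\gamma_0V-k|x|^2)_+$. Comparing costs, the optimal slack obeys $\delta\le\delta^\sharp+|w^\sharp|/\sqrt p$. So in closed loop, on $\C$,
\[
\dot V\le\delta-\gamma_0V\le \frac{C|x|}{\sqrt p}-\min\{\gamma_0V,\,k|x|^2\}.
\]
Outside a ball of radius $O(p^{-1/2})$ this is at most $-k'V$, with $k'>0$ independent of $p$. Boundedness follows. For large $p$ that ball lies in $\mathcal B_0$, where $\dot V\le-\gamma_0V$, and exponential convergence follows.
\end{proof}

\subsection{Loss of global stability}

The safety filter changes only $u_1$ and does not depend on $P$. This leaves enough freedom to make \eqref{eq:zero} unstable while the filter remains globally stabilizing.

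\begin{theorem}\label{thm:every}
Let $(A,B)$ be controllable, with $\operatorname{rank}B=m$ and $2\le m<n$. For almost every $c\in\R^n$ there are $K$, $P\succ0$ and $\gamma_0>0$ satisfying Assumption~\ref{as:nom} such that, for every $\alpha$:
\begin{enumerate}
\item under the safety filter, the origin is asymptotically stable and attracts every point of $\C$;
\item under \eqref{eq:qp}, for every $p>0$, the solutions from a nonempty open subset of $\C$ diverge exponentially.
\end{enumerate}
It suffices that $B^\top c\neq0$ and that the pair $(A_{11},E)$ in \eqref{eq:normal} is controllable.
\end{theorem}

\begin{proof}
\textit{Genericity.} Suppose that $B^\top c\ne0$ and $(A_{11},E)$ is not controllable. By the Hautus test there are $s\in\mathbb C$ and a nonzero $\varphi\in\mathbb C^n$ such that $B^\top\varphi=0$ and $(A^\top-sI)\varphi$ is a multiple of $c$. The multiple is nonzero, since $(A,B)$ is controllable. Hence $c$ lies in the image of the polynomial map $(s,\varphi)\mapsto(A^\top-sI)\varphi$, whose domain has dimension $1+n-m<n$. This image is contained in a proper algebraic subset of $\mathbb C^n$, whose real points form a null set.

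\medskip\noindent\textit{Construction.} Let $(A_{11},E)$ be controllable. Then so is $(F,H)$, again by the Hautus test. Fix a unit vector $d$ with $Hd\ne0$. Heymann's lemma \cite{hey} gives $\Lambda_0$ such that $(F_0,Hd)$ is controllable, where $F_0=F+H\Lambda_0$. After a further feedback through $Hd$ we may assume that $F_0$ is Hurwitz. By pole placement, choose a vector $r$ such that $F_0+\frac12Hdr^\top$ has the simple eigenvalue $1$ and all its other eigenvalues in the open left half-plane.

Take $Q\succ0$ with $QF_0+F_0^\top Q\prec0$, and set
\[
\tilde\sigma=\sigma-\Lambda_0z,\qquad \|\xi\|^2=z^\top Qz+|\tilde\sigma|^2,\qquad l(\xi)=d^\top\tilde\sigma-r^\top z .
\]
Let $u_{nom,2}$ be the linear function of $\xi$ for which $\dot{\tilde\sigma}=-\tilde\sigma-H^\top Qz$ when $y=0$. Then $\dot\xi=A_0\xi+a_{12}y$ for some $A_0$. When $y=0$, the derivative of $\frac12\|\xi\|^2$ is $z^\top QF_0z-|\tilde\sigma|^2$. So for some $k>0$ and all $y$,
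\begin{equation}\label{eq:xi}
\tfrac{d}{dt}\tfrac12\|\xi\|^2\le-2k\|\xi\|^2+\|a_{12}\|\,\|\xi\|\,|y| .
\end{equation}
For small $\varepsilon>0$ define
\[
e=y/\varepsilon-l(\xi),\qquad V=\tfrac12\|\xi\|^2+\tfrac12e^2,
\]
and let $u_{nom,1}$ be the linear feedback for which $\dot e=-e$. Since $y=\varepsilon(e+l(\xi))$, \eqref{eq:xi} gives
\[
L_{\bar f}V\le-2k\|\xi\|^2-e^2+C\varepsilon\|\xi\|(\|\xi\|+|e|).
\]
Thus Assumption~\ref{as:nom} holds for small $\varepsilon$ and some $\gamma_0>0$.

\medskip\noindent\textit{Property 1.} Under the filter, \eqref{eq:xi} still holds, and
\[
\dot y=\min\{\phi,\ \alpha(1-y)\},\qquad \phi=-y+\varepsilon\, l(\xi+A_0\xi+a_{12}y).
\]
Let $\kappa=1+\|a_{12}\|/k$ and $Y=\max\{\|\xi\|,\kappa|y|\}$. Where $Y=\|\xi\|>0$, \eqref{eq:xi} gives $\frac{d}{dt}\|\xi\|\le-kY$. Where $Y=\kappa|y|>0$, we have $|\phi+y|\le|y|/2$ if $\varepsilon$ is small, independently of $\alpha$. Then $\dot y\le-y/2$ if $y>0$, and $\dot y\ge\min\{|y|/2,\alpha(1)\}$ if $y<0$. The upper right derivative of $Y$ is therefore at most $-\min\{kY,\,Y/2,\,\kappa\alpha(1)\}$, which proves Property~1.

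\medskip\noindent\textit{Property 2.} For $y=0$ and fixed $z$, $V$ is minimized at $\tilde\sigma=\frac12d\,r^\top z$. Hence $Z=F_0+\frac12Hdr^\top$, and the first part of Theorem~\ref{thm:zeros} applies with $\zeta=1$.
\end{proof}

\begin{example}
Consider a double integrator and a single integrator that are not coupled,
\[
\dot x_1=x_2,\qquad\dot x_2=u_2,\qquad\dot x_3=u_1,\qquad h=1-x_3,
\]
with $u_{nom,1}=-5x_1-4x_2-x_3$ and $u_{nom,2}=-2x_1-2x_2$. The safety filter does not affect $(x_1,x_2)$, which tends to zero. It gives $\dot x_3=\min\{-5x_1-4x_2-x_3,\ \alpha(1-x_3)\}$, so $x_3$ tends to zero as well.

For every $M>0$ the function
\[
V=\tfrac M2\big(x_1^2+(x_1+x_2)^2\big)+\tfrac12(3x_1-x_2+x_3)^2
\]
satisfies $L_{\bar f}V=-2V$, and we take $\gamma(s)=s$. Here $\eta=M(x_1+x_2)-(3x_1-x_2+x_3)$, so
\[
Z=\frac{3-M}{1+M}.
\]
For $M<3$ the program \eqref{eq:qp} has diverging trajectories for every $p>0$ and every $\alpha$. For $M>3$ it stabilizes all of $\C$ when $\alpha$ is linear with large slope and $p$ is large. All of these CLFs certify the same decay rate for the same nominal controller.

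The CLF constraint can also create an equilibrium point that the filter does not have. Let $M=1$. For every $p>0$, the intermediate value theorem gives a point $(x_1,0,1)$ with $x_1<-\frac12$ and $pV=2x_1/(2x_1+1)$. Conditions \eqref{eq:kkt} hold there with $v=0$, $\lambda=pV$ and $\mu=-\lambda(3x_1+1)-(5x_1+1)>0$. This is consistent with \cite[Theorem~3]{tan}, which allows boundary equilibria with $L_gh\ne0$.
\end{example}

Some questions remain open. The threshold $p^\star$ in Theorem~\ref{thm:full} depends on the sublevel set and is not explicit. Theorem~\ref{thm:zeros} does not treat all matrices $Z$; for instance, it omits dominant unstable complex eigenvalues. We have not considered nonlinear systems of intermediate rank or input bounds.

\section{Conclusion}

We have compared the modified CLF-CBF quadratic program with the safety filter that it extends. With one input direction the two are identical. With full actuation, independent active barrier gradients and nondegenerate KKT points, a large slack weight makes all trajectories in a compact noncritical safe sublevel set converge, and the equilibria inherit their stability from the KKT points of the CLF. For controllable linear plants between these two cases and almost every safe half-space, there are designs in which any positive slack weight turns a globally stabilizing filter into a controller with diverging trajectories. For such plants, the induced zero dynamics should be checked when the CLF is chosen.

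\end{document}
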